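# Groupwise Least Squares Without Joint Ellipticity: Thresholds for the Linearity Condition in Regressions with Partitioned Predictors

Claude

*Autonomous unpublished manuscript*

**Summary.** Groupwise and structured Ordinary Least Squares (OLS) extract one direction from each of several dependent groups of predictors, without modeling the link function. They rely on a linearity condition on the joint distribution of all the groups. We determine when regularity of the individual groups can replace this condition. Consider $g$ groups of $q$ predictors with a well-conditioned joint covariance matrix. Each group is normal, or more generally sub-Gaussian with a concentrated norm and a bounded density. Dependence across groups is otherwise arbitrary, and the true directions are drawn at random. For any fixed bounded link, the mean squared bias of OLS is $O(g\log q/q)$, which is sharp up to the logarithm. For all bounded links simultaneously there is an earlier, abrupt transition. The worst-case bias is $q^{o(1)}\sqrt{g/q}$ when $3\le g=o(\sqrt{q\log q})$, and is of constant order once $g\ge2\sqrt{q\log q}$. We also show that, for groups of size at least three that are connected by correlations, exact unbiasedness for all directions and links forces joint ellipticity.

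**Key words:** Elliptical distributions; Linearity condition; Ordinary least squares; Random projections; Structured data; Sufficient dimension reduction.

## 1. Introduction

*Sufficient Dimension Reduction* (SDR) replaces a predictor $X\in\mathbb R^p$ by a few indices $B^TX$ before a model for the response $Y$ is chosen. Its simplest tool is *Ordinary Least Squares* (OLS). If $\mathrm E(Y|X)=f(B^TX)$, the OLS vector lies in $\mathrm{span}(B)$ whatever the link $f$, provided that $\mathrm E(X|B^TX)$ is linear (Li and Duan, 1989). The same *linearity condition* underlies *Sliced Inverse Regression* (SIR; Li, 1991).

When predictors come in groups, one can seek separate indices in each group (Li et al., 2010; Guo et al., 2015). Liu et al. (2017) showed that this can be done by cutting one OLS vector into blocks. This gives *groupwise OLS* (gOLS) and, after combining subpopulations, *structured OLS* (sOLS). A main attraction is that the groups may be dependent. The price is linearity given all the group indices jointly. Liu et al. (2017) offer two reasons to accept it: predictors are often transformed toward normality, and linearity holds approximately for most projections in high dimension (Hall and Li, 1993).

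Neither reason settles the matter for grouped data. Normalizing the measurements from each experimental platform leaves the dependence between platforms unrestricted. The theorem of Hall and Li (1993), and its refinements by Leeb (2013) and Steinberger and Leeb (2018), concern a matrix $B$ drawn uniformly from all orthonormal frames. The frames that respect a partition form a null set. Moreover, the bounds of Steinberger and Leeb (2018) impose moment and density conditions on the whole of $X$, and allow $o(\log p)$ indices. Related results on the normality of projections (Diaconis and Freedman, 1984; Meckes, 2012) also use unrestricted directions.

We therefore ask how many arbitrarily dependent groups OLS can tolerate. We take $g$ groups of common size $q$, with one random direction in each. We assume that each group is regular on its own and that the joint covariance matrix is well conditioned. There are two answers.

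For a bounded link that does not depend on the directions, the limit is $g\approx q$, up to a logarithm. The linearity condition itself amounts to unbiasedness for all links at once, and its limit is of exact order $\sqrt{q\log q}$. Across a constant-factor range of $g$, the worst-case bias jumps from about $q^{-1/4}$ to a constant. In terms of $p=gq$, these limits allow roughly $p^{1/2}$ and $p^{1/3}$ indices. We also prove a groupwise counterpart of the characterization of Eaton (1986), which shows that for correlated groups no exact result is available beyond elliptical distributions.

Section 2 states the characterization and the upper bounds. Section 3 gives the matching examples. Section 4 discusses limitations, and Section 5 contains the remaining proofs.

## 2. Groupwise Linearity

### 2.1. *Linearity and Bias for Structured Data*

We work within one subpopulation, that is, at the inner level of sOLS. Let $X=(X_1,\dots,X_g)$ with $X_i\in\mathbb R^q$, $q\ge2$ and $p=gq$. Each group is standardized, so that $\mathrm EX_i=0$ and $\mathrm{var}(X_i)=I_q$. Let $\Sigma=\mathrm{var}(X)$ be nonsingular.

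Let $B$ be the $p\times g$ block diagonal matrix with blocks $\beta_1,\dots,\beta_g\in\mathbb R^q$. Put $\mathcal S=\mathrm{span}(B)$ and $T=B^TX$. To give meaning to "most directions," we draw
$$\beta_1,\dots,\beta_g\ \text{ independently from } N(0,I_q/q),\ \text{ independently of }X .$$
The directions are then uniform and the lengths are close to one. We write $\mathrm E_B$ for expectation over $B$, and $\mathrm E$ for expectation with $B$ held fixed.

If $\mathrm E(Y|X)=f(T)$, the population OLS vector is
$$b_f=\Sigma^{-1}\mathrm E\{Xf(T)\}.$$
Its blocks are the gOLS directions. They are all multiples of the true directions exactly when $b_f\in\mathcal S$.

**Definition 1.** The *worst-case bias* is $\Delta(B)=\sup_{|f|\le1}\mathrm{dist}(b_f,\mathcal S)$, where $f$ ranges over measurable functions on $\mathbb R^g$.

This quantity measures the failure of the linearity condition. Let $e=X-\Sigma B(B^T\Sigma B)^{-1}T$ be the residual from the linear regression of $X$ on $T$. Then $\mathrm E\{ef(T)\}=\Sigma(b_f-\Pi b_f)$, where $\Pi$ is the $\Sigma$-orthogonal projection onto $\mathcal S$. If the eigenvalues of $\Sigma$ lie in $[1/A,A]$, taking suprema gives
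$$A^{-1}\Delta(B)\le\sup_{\|u\|=1}\mathrm E\,|\mathrm E(u^Te\,|\,T)|\le A\,\Delta(B).\tag{1}$$
Thus $\Delta(B)$ is small exactly when every normalized combination of the predictors has a nearly linear regression on the indices.

### 2.2. *Exact Linearity*

Call the groups *connected* if they cannot be split into two nonempty collections that are uncorrelated with each other.

**Theorem 1.** *Suppose that $q\ge3$ and the groups are connected. Then $\Delta(B)=0$ for almost every $B$ if and only if $X$ is elliptical. In particular, if each group is normal, this happens if and only if $X$ is jointly normal.*

Independent spherical groups satisfy groupwise linearity without having to be jointly elliptical. By Theorem 1, any correlations that connect the groups, however weak, remove this freedom.

### 2.3. *Approximate Linearity*

For a constant $A\ge1$, we use the following conditions.

**C.1 (regular groups)** For each $i$, $\mathrm E\exp(u^TX_i)\le\exp(A\|u\|^2/2)$ for all $u$, and
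$$P\big(\,|\|X_i\|^2-q|>A\sqrt{q\log q}\,\big)\le Aq^{-3}.$$

**C.2 (conditioning)** The eigenvalues of $\Sigma$ lie in $[1/A,A]$.

**C.3 (group densities)** Each $X_i$ has a density bounded by $A^q$.

Normal groups satisfy C.1 and C.3. So do groups obtained by rotating independent, uniformly sub-Gaussian variables with uniformly bounded densities. Only C.2 concerns the joint distribution, and it involves only second moments. The vector $X$ need not have a density, and some groups may be functions of others.

Our bounds also identify the point of $\mathcal S$ that $b_f$ approximates. Let $G\sim N(0,I_g)$ and $\theta(f)=\mathrm E\{Gf(G)\}$. With independent normal predictors and $\beta_i$ of unit length, the OLS vector would be exactly $B\theta(f)$.

**Theorem 2.** *Under C.1 and C.2, for every $g$ and every fixed measurable $f$ with $|f|\le1$,*
$$\mathrm E_B\|b_f-B\theta(f)\|^2\le C\,\frac{g\log q}{q},$$
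*where $C$ depends only on $A$.*

Theorem 2 does not give the linearity condition, because the exceptional directions may change with the link. Our main result moves the supremum over links inside the expectation.

**Theorem 3.** *For every $\eta>0$ there are $c_0,C>0$, depending only on $\eta$ and $A$, such that under C.1–C.3 and $g\le c_0\sqrt{q\log q}$,*
$$\mathrm E_B\,\Delta(B)^2\le\mathrm E_B\sup_{|f|\le1}\|b_f-B\theta(f)\|^2\le C\,q^{\eta}\,\frac gq .$$

No smoothness of $f$ is required. If $Y$ is independent of $X$ given $T$, the theorem applies to $f(T)=P(Y\in\text{slice}\,|\,T)$ for all slices at once. It therefore also covers the slice moments used by SIR.

### 2.4. *Estimation*

Let $\hat b=(\hat b_1,\dots,\hat b_g)$ be the OLS slope vector fitted, with an intercept, to $n$ independent observations.

**Corollary 1.** *Assume C.1–C.3 with $A$ fixed. Let $\mathrm E(Y|X)=f(T)$, where $|f|\le1$ and $f$ may depend on $B$, and let $\mathrm{var}(Y|X)\le A$. Suppose that $q\to\infty$, $g=o(\sqrt{q\log q})$ and $n/(p\log p)\to\infty$. Then, for every $\eta>0$,*
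$$\sum_{i=1}^g\mathrm{dist}^2\{\theta_i(f)\beta_i,\ \mathrm{span}(\hat b_i)\}=O_P\Big(\frac pn+q^\eta\frac gq\Big),$$
*where the probability refers to both $B$ and the sample.*

Thus gOLS recovers the directions, weighted by their linear signal, without a linearity assumption. The result applies separately to each subpopulation used by sOLS, and the dependence across groups may differ between subpopulations.

## 3. Sharpness of the Thresholds

Both thresholds are attained by groups that are exactly normal and uncorrelated.

**Theorem 4.** *There are distributions with every $X_i\sim N(0,I_q)$ and $\Sigma=I_p$ that have the following properties.*

*(a) For any $g\ge3$, the link $f(t)=\mathrm{sgn}(t_1t_2)$ satisfies*
$$\mathrm E_B\,\mathrm{dist}^2(b_f,\mathcal S)\ge\Big(\frac2\pi\Big)^3\Big(1-\frac1q\Big)\min\Big(\frac{g-2}q,1\Big).$$

*(b) If $q\to\infty$ and $g\ge2\sqrt{q\log q}$, there are links $f=f_B$ with values $\pm1$, not involving $t_1$, such that $\|b_f-\pi^{-1/2}e_1\|\to0$ in probability. Here $e_1$ is the coordinate vector of the first predictor in group 1. Consequently $\Delta(B)\ge\pi^{-1/2}-o_P(1)$.*

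In (b), the OLS vector concentrates on a group that does not enter the regression function.

*Proof.* Write $\bar\beta_i=\beta_i/\|\beta_i\|$.

(a) Let $X_1,X_2$ be independent standard normal vectors. Set $X_{2+a}=\mathrm{sgn}(X_{1a})X_2$ for $a\le\min(g-2,q)$, and let any further groups be independent standard normal. The groups are normal and uncorrelated. Block $2+a$ of $b_f$ is
$$\mathrm E\{\mathrm{sgn}(T_1)\,\mathrm{sgn}(X_{1a})\}\,\mathrm E\{\mathrm{sgn}(T_2)X_2\}=(2/\pi)^{3/2}\arcsin(\bar\beta_{1a})\,\bar\beta_2 .$$
The claim follows from $|\arcsin x|\ge|x|$ and $\mathrm E_B\bar\beta_{1a}^2=\mathrm E_B(\bar\beta_2^T\bar\beta_{2+a})^2=1/q$.

(b) Let $m=\lfloor2\sqrt{q\log q}\rfloor$. Take a Hadamard matrix whose order $N$ is a power of two with $m\le N<2m$, and let $s$ be a uniformly chosen row. Independently, draw $X_1,Z,Z_2,\dots,Z_g$ from $N(0,I_q)$ and $\nu$ from $N(0,1)$. Put $\zeta=\mathrm{sgn}(X_{11}+\nu)$. For $i\ge2$, set
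$$X_i=s_iZ\ \text{ if }\zeta=1\text{ and }i\le m,\qquad X_i=Z_i\ \text{ otherwise}.$$
Each group is standard normal. We have $\Sigma=I_p$ because $\mathrm E(s_is_j)=0$ for $i\ne j$ and $\mathrm E(X_i|X_1)=0$ for $i\ge2$.

Let $I_{m-1}+\Gamma$ be the Gram matrix of $\bar\beta_2,\dots,\bar\beta_m$, and let $v=\|\Gamma\|_F^2$. Since $m/q\to0$, we have $\|\Gamma\|_{op}\to0$ in probability. The entries above the diagonal are pairwise independent, so Chebyshev's inequality gives $v/(4\log q)\to1$ in probability.

For a row $\tilde s$, let $Q_{\tilde s}=y^T\Gamma y$ with $y_i=\tilde s_iT_i/\|\beta_i\|$, $2\le i\le m$. Define $f(T)=1$ if $\max_{\tilde s}Q_{\tilde s}>0.8v$, and $f(T)=-1$ otherwise.

Given $\zeta=1$ and $s$, the vector $y$ for the true row is $N(0,I_{m-1}+\Gamma)$. Hence $Q_s$ has mean $v$ and variance $O(v)$, and $f=1$ with probability tending to one.

Given $\zeta=-1$, every $y$ is standard normal. Since $\mathrm{tr}\,\Gamma=0$,
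$$\log\mathrm E(e^{0.4Q_{\tilde s}}\,|\,\zeta=-1)=-\tfrac12\log\det(I_{m-1}-0.8\Gamma)=\{0.16+o(1)\}v .$$
Markov's inequality and a union bound give $P(f=1|\zeta=-1)\le Nq^{-0.64+o(1)}\to0$.

Thus $\mathrm E(f-\zeta)^2\to0$. By Bessel's inequality, $b_f$ approaches $\mathrm E(X\zeta)=\pi^{-1/2}e_1$. Finally, $\mathrm{dist}^2(e_1,\mathcal S)=1-\bar\beta_{11}^2\to1$. ∎

Neither example depends on a degenerate support. Mixing in $N(0,I_p)$ with weight $1/q$ gives full support, and only multiplies $\mathrm{dist}(b_f,\mathcal S)$ by $1-1/q$.

## 4. Discussion

For most directions, regularity within groups and a well-conditioned covariance matrix justify gOLS when $g$ is small compared with $\sqrt{q\log q}$. Beyond that order, these conditions no longer guarantee approximate linearity. A prespecified bounded link remains safe while $g=o(q/\log q)$.

The results have several limits. They concern equal group sizes and one direction per group. Like the theorem of Hall and Li (1993), they say nothing about a particular choice of directions, such as a sparse one. The measure in (1) is the one that governs bias, but it is weaker than the Euclidean norm of $\mathrm E(e|T)$ studied in the unstructured literature.

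Boundedness of the link can be relaxed at a cost in the rate. If $\mathrm Ef(T)^4\le1$, truncating $f$ at level $\Delta(B)^{-1/2}$ gives $\mathrm{dist}(b_f,\mathcal S)\le C\Delta(B)^{1/2}$.

We have not determined the constant in the threshold $\sqrt{q\log q}$. The constant variance condition, which second-order groupwise methods need, also remains to be studied.

## 5. Supplementary Materials

### 5.1. *Proof of Theorem 1*

Ellipticity implies linearity, and hence $\Delta(B)=0$.

For the converse, let $\varphi$ be the characteristic function of $X$. Take $f$ to be the sine and the cosine of $\sum_iT_i$. Then, for almost every $t\in\mathbb R^p$, block $i$ of $\Sigma^{-1}\nabla\varphi(t)$ is a complex multiple of block $i$ of $t$. By continuity, $\nabla\varphi(t)^T\Sigma^{-1}\Omega t=0$ for all $t$ and all skew-symmetric $\Omega$ supported on one diagonal block. It follows that the law of $\Sigma^{-1/2}X$ is invariant under $\exp(\Sigma^{-1/2}\Omega\Sigma^{-1/2})$.

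Let $\mathfrak k$ be the Lie algebra of the closed group of rotations that preserve this law. Write $y\wedge z=yz^T-zy^T$, and let $L_i$ be the image of the $i$th coordinate block under $\Sigma^{-1/2}$. We have shown that $L_i\wedge L_i\subseteq\mathfrak k$. Let $U\supseteq L_1$ be a maximal subspace with $U\wedge U\subseteq\mathfrak k$.

Take $y,z\in L_j$, and decompose $y=y_1+y_2$ and $z=z_1+z_2$ along $U$ and $U^\perp$. Conjugation by rotations of $U$ preserves $\mathfrak k$. As $\dim U\ge3$, averaging $y\wedge z$ over these rotations gives $y_2\wedge z_2\in\mathfrak k$. Therefore $y_1\wedge z_2-z_1\wedge y_2\in\mathfrak k$.

Again because $\dim U\ge3$, the rotations of $U$ span all linear maps $M$ of $U$. Hence $(My_1)\wedge z_2-(Mz_1)\wedge y_2\in\mathfrak k$ for every such $M$. The choice $M=uy_1^T$ gives
$$u\wedge\{\|y_1\|^2z_2-(y_1^Tz_1)y_2\}\in\mathfrak k\qquad\text{for all }u\in U .$$
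By maximality of $U$, the vector in braces is zero.

Suppose $L_j$ is not orthogonal to $U$, and choose $y$ with $y_1\neq0$. Then every $z_2$ is a multiple of $y_2$, so $L_j\cap U\ne\{0\}$. Choosing a nonzero $y$ in this intersection gives $z_2=0$ for all $z$, that is, $L_j\subseteq U$.

Each $L_j$ is thus contained in $U$ or orthogonal to it. If both cases occurred, $\Sigma^{-1}$ and hence $\Sigma$ would be block diagonal for the corresponding split, contradicting connectedness. So $U=\mathbb R^p$ and $\Sigma^{-1/2}X$ is spherical. Finally, an elliptical vector with a normal coordinate is normal. ∎

### 5.2. *Three Lemmas*

Constants $C$ depend on $A$, and in Section 5.4 also on $\eta$. Since $\|b_f\|^2\le A$ and $\|\theta(f)\|\le1$, we may assume that $g\le q$ and that $q$ is large.

Put $\epsilon=A\sqrt{\log q/q}$. Let $\chi=\chi(X)$ indicate the event that $|\|X_i\|^2/q-1|\le\epsilon$ for all $i$. By C.1, C.2 and the Cauchy–Schwarz inequality, for any square integrable $\xi$,
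$$\|\mathrm E(\xi X)\|^2\le A\,\mathrm E\xi^2,\qquad \mathrm E(1-\chi)\le Aq^{-2},\qquad \mathrm E\{(1-\chi)\|X_i\|^2/q\}\le C/q.\tag{2}$$

A prime marks a quantity computed from an independent copy $X'$ of $X$, with the same $B$. Using such a copy to express squared norms follows Hall and Li (1993). We have
$$\mathrm E(X^TX')^2=\mathrm{tr}\,\Sigma^2\le Agq.\tag{3}$$

Let $h_a$ be the orthonormal Hermite polynomials, and let $h_\alpha(t)=\prod_ih_{\alpha_i}(t_i)$. We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $P$ of degree at most $k$ in normal variables satisfies $\|P\|_{L^{2r}}^2\le(2r-1)^k\|P\|_{L^2}^2$ for $r\ge1$.

The first lemma limits the third moments that any coupling of the groups can create. Hölder's inequality alone would give $q^{3/2}$ in place of $q\log q$.

**Lemma 1.** *Under C.1, for any $i,j,l$, not necessarily distinct, and any square integrable $\xi$,*
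$$\|\mathrm E(\xi\,X_i\otimes X_j\otimes X_l)\|_F^2\le Cq\log q\ \mathrm E\xi^2 .$$

*Proof.* Let $M_a=\mathrm E(\xi X_{ia}X_jX_l^T)$, and suppose $\mu^2=\sum_a\|M_a\|_F^2>0$. Define
$$D_1=I_q+\frac q{\mu^2}\sum_aM_aM_a^T,\qquad D_2=I_q+\frac q{\mu^2}\sum_aM_a^TM_a,\qquad N_a=D_1^{-1/2}M_aD_2^{-1/2}.$$
Then $\mathrm{tr}\,D_1=\mathrm{tr}\,D_2=2q$. Both $\sum_aN_aN_a^T$ and $\sum_aN_a^TN_a$ have operator norm at most $\mu^2/q$.

Put $N(x)=\sum_ax_aN_a$, and let $Z\sim N(0,I_q)$. The bound for Gaussian matrix series (Tropp, 2012) gives $\mathrm E\|N(Z)\|_{op}\le C\mu\sqrt{\log q/q}$.

For any seminorm $\psi$, sub-Gaussianity of $X_i$ implies $\{\mathrm E\psi(X_i)^6\}^{1/6}\le C\,\mathrm E\psi(Z)$. This is the majorizing measure theorem (Talagrand, 1987) combined with the moment form of generic chaining (Dirksen, 2015). We apply it to $\psi(x)=\|N(x)\|_{op}$.

Diagonalizing $D_1$ and $D_2$ and using C.1 shows that $\|D_1^{1/2}X_j\|$ and $\|D_2^{1/2}X_l\|$ have $L^6$ norms at most $C\sqrt q$. Hölder's inequality now gives
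$$\mu^2=\mathrm E\{\xi\,(D_1^{1/2}X_j)^TN(X_i)D_2^{1/2}X_l\}\le C(\mathrm E\xi^2)^{1/2}\,q\,\mu\sqrt{\log q/q}.\qquad∎$$

Diakonikolas et al. (2025) make a related use of majorizing measures to transfer tensor bounds from normal to sub-Gaussian vectors.

For $\sigma\in[1/2,2]^g$, let $\sigma G$ denote the coordinatewise product. Put $\theta_0(\sigma)=\mathrm Ef(\sigma G)$ and $\theta_i(\sigma)=\mathrm E\{f(\sigma G)G_i\}/\sigma_i$ for $i\ge1$. Write $\theta_i=\theta_i(\mathbf 1)$, so that $\theta(f)=(\theta_1,\dots,\theta_g)$.

**Lemma 2.** *If $|f|\le1$, then $\sum_{i=0}^g\{\theta_i(\sigma)-\theta_i\}^2\le C\|\sigma-\mathbf 1\|^2$.*

*Proof.* Let $u\in\mathbb R^{g+1}$ be a unit vector. Differentiating the normal density, the derivative of $\sum_iu_i\theta_i(\sigma)$ in direction $d$ is
$$\mathrm E\Big[f(\sigma G)\Big\{\Big(u_0+\sum_{i\ge1}\frac{u_iG_i}{\sigma_i}\Big)\sum_j\frac{d_j}{\sigma_j}(G_j^2-1)-2\sum_{i\ge1}\frac{u_id_iG_i}{\sigma_i^2}\Big\}\Big].$$
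By Cauchy–Schwarz this is at most $C\|d\|$. Integrate along the segment from $\mathbf 1$ to $\sigma$. ∎

For a random matrix $W$, let $\|W\|_{(r)}=\{\mathrm E_B\,\mathrm{tr}(W^TW)^{r/2}\}^{1/r}$. The next lemma iterates a noncommutative Rosenthal inequality of the kind proved by Junge and Xu (2003). A similar iteration is used for matrix chaos by Bandeira et al. (2025).

**Lemma 3.** *For each $J\subseteq\{1,\dots,g\}$ with $|J|\le k$, let $W^J$ be a positive semidefinite matrix that has finite moments and depends only on $(\beta_j)_{j\in J}$. Put $W=\sum_JW^J$ and $W_j=\sum_{J\ni j}W^J$. Then, for $r\ge2$ and a constant $C_r$ depending only on $r$,*
$$\|W\|_{(r)}\le3^k\Big\{\|\mathrm E_BW\|_{(r)}+C_r\Big(\sum_j\|W_j\|_{(r)}^r\Big)^{1/r}\Big\}.$$

*Proof.* Let $M=(\sum_j\|W_j\|_{(r)}^r)^{1/r}$. Obtain $W^{(\ell)}$ from $W$ by averaging each $W^J$ over the $\beta_j$ with the $\ell$ largest indices in $J$, or over all of them if $|J|\le\ell$. Thus $W^{(0)}=W$ and $W^{(k)}=\mathrm E_BW$. Let $a_\ell=\|W^{(\ell)}\|_{(r)}$.

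Fix $\ell$. Let $x_j$ be the sum of $\mathrm E_B(W^J|\beta_1,\dots,\beta_j)$ over the sets $J$ whose $(\ell+1)$th largest element is $j$. Let $y_j=\mathrm E_B(x_j|\beta_1,\dots,\beta_{j-1})$. Then
$$W^{(\ell)}-W^{(\ell+1)}=\sum_j(x_j-y_j),\qquad\sum_jx_j\preceq W^{(\ell)},\qquad\sum_jy_j\preceq W^{(\ell+1)},$$
and $\|y_j\|_{(r)}\le\|x_j\|_{(r)}\le\|W_j\|_{(r)}$.

For symmetric martingale differences $d_j$, Pisier and Xu (1997) prove that $\|\sum_jd_j\|_{(r)}\le\kappa_r\|[d_1,\dots,d_g]\|_{(r)}$. Here the brackets denote a block row, and $\kappa_r$ depends only on $r$.

Factor $[x_1,\dots,x_g]=[x_1^{1/2},\dots,x_g^{1/2}]\,\mathrm{diag}(x_j^{1/2})$. Hölder's inequality bounds its norm by $\sqrt{a_\ell M}$. The same argument applies to the $y_j$, so
$$a_\ell\le a_{\ell+1}+\kappa_r\big(\sqrt{a_\ell M}+\sqrt{a_{\ell+1}M}\big).$$
Hence $a_\ell\le3a_{\ell+1}+2\kappa_r^2M$, and iteration completes the proof. ∎

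### 5.3. *Proof of Theorem 2*

By C.2 and (2), it suffices to compare $\mathrm E\{\chi Xf(T)\}$ with $\Sigma B\theta(f)=\mathrm E(X\sum_{i\ge1}\theta_iT_i)$.

Let $\sigma_i=\|X_i\|/\sqrt q$. Given $X$ with $\chi=1$, the variables $T_i/\sigma_i$ are independent standard normal functions of $B$. Expand
$$f(T)=\sum_\alpha c_\alpha(X)h_\alpha(T/\sigma),\qquad\sum_\alpha c_\alpha^2\le1 .$$
Put $v_\alpha=\mathrm E\{\chi Xc_\alpha h_\alpha(T/\sigma)\}$. These functions of $B$ are mutually orthogonal. If $\rho_i$ is the cosine of the angle between $X_i$ and $X_i'$, then
$$\mathrm E_B\|v_\alpha\|^2=\mathrm E\Big(\chi\chi'\,X^TX'\,c_\alpha c'_\alpha\prod_i\rho_i^{\alpha_i}\Big).$$

*Degrees three and above.* By (3) and C.1, these contribute at most
$$\mathrm E\big(\chi\chi'|X^TX'|\max_i|\rho_i|^3\big)\le C\sqrt{gq}\,\{\log(2g)/q\}^{3/2}\le Cg/q .$$

*Degree two.* If $\prod_i\rho_i^{\alpha_i}=\rho_j\rho_l$, then $\mathrm E_B\|v_\alpha\|^2=\sum_i\|\mathrm E(\xi X_i\otimes X_j\otimes X_l)\|_F^2$ with $\xi=\chi c_\alpha/(\|X_j\|\|X_l\|)$. By Lemma 1 this is at most $C(g\log q/q)\,\mathrm E(\chi c_\alpha^2)$. The sum over $\alpha$ is at most $Cg\log q/q$.

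*Degrees zero and one.* Since $\mathrm EX=0$, their sum minus $\Sigma B\theta(f)$ equals $\mathrm E(X\xi)$, where
$$\xi=\chi\theta_0(\sigma)-\theta_0+\sum_{i\ge1}\{\chi\theta_i(\sigma)-\theta_i\}T_i .$$
Lemma 2 and (2) give $\mathrm E_B\|\mathrm E(X\xi)\|^2\le A\,\mathrm E\,\mathrm E_B\xi^2\le C(g\epsilon^2+1/q)$.

Adding the three bounds proves the theorem. ∎

### 5.4. *Proof of Theorem 3*

We now need an expansion whose coefficients do not depend on $X$. We expand at a slightly inflated variance, which makes the series converge.

*Step 1: The kernel.* Let $q_*=q(1+\epsilon)$ and $t=T/\sqrt{1+\epsilon}$. When $\chi=\chi'=1$, define
$$w_i=(1-\|X_i\|^2/q_*)^{1/2}\le\sqrt{2\epsilon},\qquad R_i=X_i^TX_i'/q_*,\qquad\lambda_i=|R_i|+w_iw_i',$$
and $K_{i,a}=\mathrm E_B\{h_a(t_i)h_a(t_i')\}$. We have
$$\mathrm E_B\exp\{yt_i+zt_i'-(y^2+z^2)/2\}=\exp\{R_iyz-(w_i^2y^2+w_i'^2z^2)/2\}.$$
Comparing the coefficients of $y^az^a$ gives
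$$K_{i,a}=\frac1\pi\int_0^\pi(R_i+w_iw_i'\cos\omega)^a\,d\omega .$$
In particular, $K_{i,1}=R_i$, $K_{i,2}=R_i^2+(w_iw_i')^2/2$ and $|K_{i,a}|\le\lambda_i^a$. Also,
$$1-\lambda_i\ge\min_\pm\|X_i\pm X_i'\|^2/(2q_*),\tag{4}$$
which is positive almost surely by C.3.

Put $K_i=\sum_{a\ge0}K_{i,a}$. For a set $J$ of groups, put $K_J=\prod_{i\in J}K_i$ and $S_J=\sum_{i\in J}R_i$. The sum of $\prod_iK_{i,\alpha_i}$ over any set of multi-indices $\alpha$ is bounded in absolute value by $H=\prod_i(1-\lambda_i)^{-1}$.

*Step 2: Kernel bounds.* Fix $X$ with $\chi=1$, and let $\mathrm E'$ denote integration over $X'$ on $\{\chi'=1\}$. Hölder's inequality gives
$$\mathrm E'H^2\le\max_i\mathrm E'(1-\lambda_i)^{-2g},$$
whatever the dependence across groups.

By C.1, $R_i$ is sub-Gaussian with variance proxy $A/q$. The region $\lambda_i\le1/2$ therefore contributes at most
$$\mathrm E'e^{4g\lambda_i}\le2\exp(8g\epsilon+8Ag^2/q)\le2q$$
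when $c_0$ is small. The region $\lambda_i>1/2$ has probability at most $e^{-q/C}$. By (4), C.3 and the volume of a ball, the event $1-\lambda_i<y$ has probability at most $(Cy)^{q/2}$. Hence $\mathrm E'(1-\lambda_i)^{-4g}\le C^g$. Since $g=o(q)$, Cauchy–Schwarz shows that the second region contributes at most 1. Thus $\mathrm E'H^2\le3q$.

Let $\lambda_0=C_1\sqrt{\log q/q}$ and $\mathcal E=\{\max_{i\ge1}\lambda_i\le\lambda_0\}$. For a large $C_1$ depending only on $A$, we have $\mathrm E'1_{\mathcal E^c}\le q^{-20}$. Therefore
$$\mathrm E'(H1_{\mathcal E^c})\le q^{-9}.\tag{5}$$

Set $\Lambda=e^{g\lambda_0}\le q^{c_0C_1}$ and $\delta=\Lambda g(\log q)^2/q$. On $\mathcal E$ we have $\log K_J=S_J+O(g\lambda_0^2)$, with $|S_J|\le g\lambda_0$ and $g\lambda_0^2\le1$. So, on $\mathcal E$,
$$|K_J-1|\le C\Lambda(|S_J|+g\lambda_0^2),\qquad|K_J-1-S_J|\le C\Lambda(S_J^2+g\lambda_0^2).\tag{6}$$
By C.2, $\mathrm E'S_J^2\le A\|X\|^2/q_*^2\le Ag/q$. With (5) and (6), this gives $\mathrm E'|K_J-1-S_J|\le C\delta$, uniformly in $X$.

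Now let $\xi$ be a square integrable function of $X$ that vanishes when $\chi=0$. Use $|\xi\xi'|\le(\xi^2+\xi'^2)/2$, together with $\mathrm E(\xi\xi'S_J)\le\|\mathrm E(\xi X)\|^2/q$ and (2). We obtain
$$\sum_{\alpha\ne0,\ \mathrm{supp}\,\alpha\subseteq J}\mathrm E_B[\mathrm E\{\xi h_\alpha(t)\}]^2=\mathrm E\{\xi\xi'(K_J-1)\}\le C\delta\,\mathrm E\xi^2.\tag{7}$$

*Step 3: Reduction to a random matrix.* Let $m_\alpha=\mathrm E\{\chi Xh_\alpha(t)\}$. This is a polynomial of degree at most $|\alpha|$ in those $\beta_i$ with $\alpha_i>0$. It satisfies
$$\mathrm E_B\|m_\alpha\|^2=\mathrm E\Big(\chi\chi'X^TX'\prod_iK_{i,\alpha_i}\Big).\tag{8}$$
Since $\chi\chi'|X^TX'|\le2p$, Step 2 shows that $\sum_\alpha\|m_\alpha\|^2<\infty$ for almost every $B$.

For such $B$, the compactly supported measure $\mathrm E(\chi X;\,t\in\cdot)$ has density $\sum_\alpha m_\alpha h_\alpha$ with respect to $N(0,I_g)$. Indeed, the two measures have equal moments and entire Fourier transforms. Hence, for all $|f|\le1$ simultaneously,
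$$\mathrm E\{\chi Xf(T)\}=\sum_\alpha f_\alpha m_\alpha,\qquad f_\alpha=\mathrm E\{f(\sqrt{1+\epsilon}\,G)h_\alpha(G)\},\qquad\sum_\alpha f_\alpha^2\le1 .$$

The terms with $|\alpha|\le1$, minus $\Sigma B\theta(f)$, equal $\mathrm E(X\xi)$. Here $\xi$ is as in the last part of Section 5.3, now with the constant vector $\sigma=\sqrt{1+\epsilon}\,\mathbf 1$. By Lemma 2 and C.2, uniformly in $f$,
$$\mathrm E\xi^2\le Cg\epsilon^2(1+\max_i\|\beta_i\|^2)+C\,\mathrm E\{(1-\chi)(1+\|T\|^2)\}.$$
By (2), the right side has $\mathrm E_B$-expectation at most $C\delta$. Consequently,
$$\mathrm E_B\sup_{|f|\le1}\|b_f-B\theta(f)\|^2\le C\delta+C\,\mathrm E_B\Big\|\sum_{|\alpha|\ge2}m_\alpha m_\alpha^T\Big\|_{op}.\tag{9}$$

*Step 4: High degrees.* Fix
$$r=\max(2,18/\eta),\qquad\tau=\frac{\eta}{3\log(18r)},\qquad k=\lfloor\tau\log q\rfloor,\qquad z=e^{4/\tau}.$$
Take $c_0$ small enough that also $\Lambda\le q^{\eta/4}$ and $\Lambda^{2z}\le q$. For large $q$ we have $z\lambda_0\le1/2$. On $\mathcal E$, therefore,
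$$\sum_{|\alpha|>k}\prod_i\lambda_i^{\alpha_i}\le z^{-k-1}(1-z\lambda_0)^{-g}\le q^{-4}\Lambda^{2z}\le q^{-3}.$$
By (5), (8) and $p\le q^2$, the terms of (9) with $|\alpha|>k$ have expected trace at most $C/q$.

*Step 5: Low degrees.* Let $V=\sum_{2\le|\alpha|\le k}m_\alpha m_\alpha^T$. Let $V_j$ be the part of this sum with $\alpha_j>0$. For $l\ne j$, let $V_{jl}$ be the part with both $\alpha_j>0$ and $\alpha_l>0$. Apply Lemma 3 to $V$, and then to each $V_j$ conditionally on $\beta_j$. This gives
$$\|V\|_{(r)}\le C9^k\Big\{\|\mathrm E_BV\|_{(r)}+g^{1/r}\max_j\|\mathrm E_B(V_j|\beta_j)\|_{(r)}+g^{2/r}\max_{j\ne l}\|V_{jl}\|_{(r)}\Big\}.\tag{10}$$
We bound the three terms in turn. All summands are positive semidefinite, so we may drop restrictions on $\alpha$ when bounding expectations.

(i) Taking $\xi=\chi u^TX$ in (7), for unit vectors $u$, gives $\|\mathrm E_BV\|_{op}\le C\delta$. Hence $\|\mathrm E_BV\|_{(r)}\le Cp^{1/r}\delta$.

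(ii) Let $J$ contain all groups except $j$ and $l$. By (8),
$$\mathrm E_B\,\mathrm{tr}\,V_{jl}\le\mathrm E\{\chi\chi'X^TX'(K_j-1)(K_l-1)K_J\}.$$
The leading term of $(K_j-1)(K_l-1)K_J$ is $R_jR_l$. By Lemma 1 with $\xi=\chi$, it contributes at most $Cg\log q/q$.

By (6), the remainder is at most $C\Lambda\lambda_0^2(\lambda_0+|S_J|+g\lambda_0^2)$ in absolute value on $\mathcal E$. Off $\mathcal E$ it is at most $H$. By (3) and (5), it contributes at most
$$C\Lambda\lambda_0^2\sqrt{gq}\,\big(\lambda_0+\sqrt{g/q}+g\lambda_0^2\big)+2pq^{-9}\le C\delta .$$
Now $\mathrm{tr}\,V_{jl}$ is a sum of squares of polynomials of degree at most $k$ in $B$. Minkowski's inequality and hypercontractivity give
$$\|V_{jl}\|_{(r)}\le\|\mathrm{tr}\,V_{jl}\|_{L^r}\le C(2r)^k\delta .$$

(iii) Write $V_j=P_j+Q_j$, where $P_j$ collects the $\alpha$ supported on $\{j\}$. By (8),
$$\mathrm E_B\,\mathrm{tr}\,P_j\le\mathrm E\Big[\chi\chi'X^TX'\Big\{R_j^2+\tfrac12(w_jw_j')^2+\sum_{a\ge3}K_{j,a}\Big\}\Big].$$
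The first part is at most $Cg\log q/q$ by Lemma 1. The second is at most $C\epsilon^2$ by (2). The third is at most $C\sqrt{gq}\,\lambda_0^3+2pq^{-9}$ by (3) and (5). Their sum is at most $C\delta$, so $\|P_j\|_{(r)}\le C(2r)^k\delta$ as in (ii).

For $Q_j$, fix $\beta_j$ and apply (7) to the other groups, with $\xi=\chi\,u^TX\,h_a(t_j)$. This gives
$$\|\mathrm E_B(Q_j|\beta_j)\|_{op}\le C\delta\sum_{a=1}^k\sup_{\|u\|=1}\mathrm E\{\chi(u^TX)^2h_a(t_j)^2\}\le C\delta p^{1/r}\sum_{a=1}^k[\mathrm E\{\chi h_a(t_j)^{2r}\}]^{1/r}.$$
The last step is Hölder's inequality with weight $\chi(u^TX)^2$. This weight is at most $2p$ and has mean at most $A$.

Given $X$ with $\chi=1$, the variable $t_j$ is centered normal with variance in $[1/2,1]$. Its density is at most $\sqrt2$ times the standard normal density. Hence $\mathrm E_B\mathrm E\{\chi h_a(t_j)^{2r}\}\le\sqrt2\,(2r-1)^{ar}$. It follows that
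$$\|\mathrm E_B(V_j|\beta_j)\|_{(r)}\le Cp^{2/r}(2r)^k\delta .$$

Substituting (i)–(iii) in (10) yields
$$\mathrm E_B\|V\|_{op}\le C(18r)^kp^{3/r}\delta\le Cq^{\eta/3}\,q^{\eta/3}\,q^{\eta/4}(\log q)^2\,\frac gq\le Cq^\eta\frac gq .$$
With (9) and Step 4, this proves the theorem. ∎

### 5.5. *Proof of Corollary 1*

Condition on $B$. Let $X^+=(1,X)$ and $\varepsilon=Y-\mathrm EY-b_f^TX$. By C.1, $\|X\|^2\le Cp$ outside an event of probability at most $ge^{-q}$.

Apply the matrix Chernoff inequality (Tropp, 2012) to the observations that satisfy this bound. It shows that, with probability tending to one, the sample second moment matrix of $X^+$ has smallest eigenvalue at least $1/(4A)$.

Next, $\mathrm E(X^+\varepsilon)=0$ and $\mathrm E(\varepsilon^2|X)\le C\{1+(b_f^TX)^2\}$, with $\mathrm E(b_f^TX)^2\le1$. The same truncation gives $\mathrm E\|X^+\varepsilon\|^2\le Cp$. Thus $\|\hat b-b_f\|^2=O_P(p/n)$, uniformly in $B$ and $f$.

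The sum in the corollary is at most $\|\hat b-B\theta(f)\|^2$, so Theorem 3 completes the proof. ∎
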